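# On the Range of Validity of Backward Error Analysis for Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Cattaneo, Klusowski and Shigida proved that Adam with step size $h$ stays within $Ch^2$ of an ordinary differential equation (ODE) whose correction term typically anti-penalizes the one-norm of the gradient. They left open how small $h$ must be when the stability parameter $\varepsilon$ is small. We answer this question for full-batch training. For strongly convex $L$-smooth losses there is a sharp threshold $h=\gamma_*\sqrt\varepsilon/L$, where $\gamma_*$ is an explicit function of the momentum parameters. Below it, the error is $O(h^2\varepsilon^{-2/3})$. Above it, the anti-regularization term blocks sign changes of the gradient that Adam does make, and the error is of order one even on a quadratic. For the default momenta, the threshold is about 14,000 times smaller than Adam's own stability limit. The best constant $C$ is $\Theta(1/\varepsilon)$ for strongly convex losses and $\exp(\Theta(1/\sqrt\varepsilon))$ without convexity. In the latter case, no autonomous ODE avoids the need for exponentially small steps.

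## 1 Introduction

An optimizer with a small step size $h$ approximately follows a flow. Backward error analysis (Hairer et al., 2006) refines the flow by a term proportional to $h$, which can then be read as an implicit bias. For gradient descent, the term penalizes the squared two-norm of the gradient (Barrett & Dherin, 2021). Related penalties arise with mini-batches (Smith et al., 2021) and with momentum (Ghosh et al., 2023).

Cattaneo et al. (2024) carried out this program for Adam. Their Theorem 3.1 gives an ODE whose solution is within $Ch^2$ of the iterates on a fixed time horizon. For the usual hyperparameters and small $\varepsilon$, the correction opposes the decrease of the gradient's one-norm.

This interpretation needs $\varepsilon$ to be small, but the guarantee deteriorates as $\varepsilon\to0$. The constant in their Appendix E has the form $C_0\exp(\Theta(C_0\varepsilon^{-3/2}))$, where $C_0$ is the constant in the one-step error. Their Section 6 raises the possibility that the ODE is accurate only at impractically small learning rates. We show that this is what happens, and we locate the transition. Our contributions are as follows.

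- In Theorem 3.3, we find the exact step size at which the ODE stops approximating Adam on strongly convex losses. The bound below the threshold needs no assumption on the trajectory: gradient components may cross zero, touch it or stay there.

- In Theorem 3.4, we show that the failure is not tied to a special loss. When $\sqrt\varepsilon$ is small relative to $h$, the ODE cannot pass a nondegenerate sign change of a gradient component. The correction term itself causes the failure (Remark 3.7).

- In Theorem 3.5, we show that under the original smoothness assumption alone, $h$ must be exponentially small in $1/\sqrt\varepsilon$. This holds for their ODE and for every autonomous ODE. Corollary 3.6 gives the optimal dependence of $C$ on $\varepsilon$ in both settings.

### 1.1 Related Work

**Backward error analysis of Adam.** Cattaneo & Shigida (2025) approximate a large class of optimizers by memoryless iterations with error $O(h^2)$. Feng et al. (2026) extend the ODE to zero-sum games. Both bounds are for fixed $\varepsilon$. Remark C.1 extends our obstruction to the memoryless iteration. Fernández-Hernández et al. (2026) observe that unequal momenta add a multiple of the logarithmic derivative of the gradient to Adam's update, as long as the gradient keeps its sign. Lemma B.3 is an integrated version that remains valid through zero.

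**Connection with sign descent.** Ma et al. (2022) identified the uncorrected limiting flow. The distinction between crossing and sliding for discontinuous flows goes back to Filippov; Leplat et al. (2025) develop it for sign descent. Xie & Li (2024) proved that Adam's average speed in each coordinate is at most one, up to a logarithmic term. Lemma B.2(iii) adapts their argument to include bias correction.

**Edge of stability.** Adam oscillates once the preconditioned curvature exceeds a stability limit (Cohen et al., 2022). Central flows (Cohen et al., 2025) and rod flows (Regis & Chewi, 2026) model that regime. Our threshold is a property of the modified equation, and for the default momenta it is reached much earlier.

**Sensitivity of trajectories.** Our comparison lemma is a variable-metric relative of results on the Skorokhod map (Dupuis & Ishii, 1991), products of projections (Meshulam, 1996) and piecewise constant subgradient flows (Sharifnassab et al., 2020). Theorem 3.5(b) uses the idea that discretization acts like rapid periodic forcing (Fiedler & Scheurle, 1996).

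### 1.2 Notation

Throughout, $0<\beta\le\rho<1$ and $h,\varepsilon\in(0,1]$. The loss is $E:\mathbb R^p\to\mathbb R$, with gradient $g$ and Hessian $H$. The norm $\|\cdot\|$ is Euclidean. We put
$$\sigma=\sqrt\varepsilon,\qquad \eta=h/\sigma,\qquad \ell=1+\log(1/\varepsilon),\qquad a=\frac{1+\beta}{1-\beta},\qquad b=\frac{1+\rho}{1-\rho},$$
$$R(x)=\sqrt{x^2+\varepsilon},\qquad \varphi(x)=\frac{x}{R(x)},\qquad q(x)=\frac{\sigma}{R(x)},$$
so that $\varphi^2+q^2=1$. Scalar functions act on vectors componentwise. The perturbed one-norm is $\|g\|_{1,\varepsilon}=\sum_jR(g_j)$, and its gradient with respect to the parameters is $w=H\varphi(g)$. Bias-corrected averages are written
$$\langle x\rangle_{\alpha,n}=\frac{1-\alpha}{1-\alpha^{n+1}}\sum_{k=0}^n\alpha^kx_{n-k}.$$

**Definition 1.1.** Full-batch *Adam* (Kingma & Ba, 2015), with $\varepsilon$ inside the square root, is the iteration
$$\theta^{(n+1)}=\theta^{(n)}-hu_n,\qquad u_n=\frac{\langle g\rangle_{\beta,n}}{\sqrt{\langle g^2\rangle_{\rho,n}+\varepsilon}},$$
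where the averages are taken over the sequence $g(\theta^{(k)})$. We write $\theta(t)$ for the piecewise linear curve with $\theta(nh)=\theta^{(n)}$.

**Definition 1.2.** The *modified equation* is the full-batch case of the ODE in Theorem 3.1 of Cattaneo et al. (2024):
$$\dot{\tilde\theta}=-\varphi(g)-hD_nw\quad\text{for }t\in[nh,(n+1)h],\qquad\tilde\theta(0)=\theta^{(0)}.\tag{1}$$
The right-hand side is evaluated at $\tilde\theta(t)$, and $D_n=\operatorname{diag}(d_n(g_j))$, where
$$d_n=\frac{a_n-b_n\varphi^2}{2R},\qquad a_n=a-\frac{2(n+1)\beta^{n+1}}{1-\beta^{n+1}},\qquad b_n=b-\frac{2(n+1)\rho^{n+1}}{1-\rho^{n+1}}.$$
The limit of $d_n$ is $d=(a-b\varphi^2)/(2R)$. For a horizon $T$, the approximation error is
$$\mathrm{err}=\max_{nh\le T}\|\tilde\theta(nh)-\theta^{(n)}\|.$$

## 2 Where the Approximation Ends: an Informal Summary

If $\rho>\beta$, then $d(x)$ is negative for $|x|\gg\sigma$. This is the anti-regularization. Its strength grows like $1/|x|$ as a gradient component approaches zero, and peaks when $|x|$ is of order $\sigma$. The minimum of $d$ is $-1/(\gamma_*\sigma)$, where
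$$\gamma_*=\sqrt{\frac{27\,b}{(b-a)^3}}\qquad(\gamma_*=\infty\text{ if }\beta=\rho).\tag{2}$$

Suppose that only $g_1$ is small. Along (1) we then have
$$\dot g_1\approx-w_1\bigl(1+hH_{11}d(g_1)\bigr).$$
If $hH_{11}>\gamma_*\sigma$, the second factor vanishes before $g_1$ reaches zero. The ODE therefore keeps $g_1$ away from zero, however fast it must move $\theta_1$ to do so. Adam's average speed in each coordinate is essentially at most one. If holding $g_1$ in place requires a higher speed, Adam lets $g_1$ change sign, and the two trajectories separate.

The same constant appears in the exact identity
$$\frac{d}{dt}\|g\|_{1,\varepsilon}=-w^\top(H^{-1}+hD_n)w.$$
For $0\prec H\preceq LI$, the matrix on the right is guaranteed to be uniformly positive definite precisely when $hL<\gamma_*\sigma$. Over this class of losses, the ODE is reliable only while the anti-regularization is too weak to stop the one-norm from decreasing.

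**Table 1.** Worst-case behavior of the modified equation for $\beta<\rho$ and small $\varepsilon$.

| Losses | Error tends to zero | Error of order one | Best $C$ in $\mathrm{err}\le Ch^2$ |
|---|---|---|---|
| Strongly convex, $L$-smooth | $hL/\sqrt\varepsilon$ below $\gamma_*$ | $hL/\sqrt\varepsilon$ above $\gamma_*$ | $\Theta(1/\varepsilon)$ |
| Bounded derivatives only | $h\le\exp(-C'/\sqrt\varepsilon)$ | already at $h=\exp(-c/\sqrt\varepsilon)$ | $\exp(\Theta(1/\sqrt\varepsilon))$ |

For $\beta=0.9$ and $\rho=0.999$, formula (2) gives $\gamma_*\approx0.0026$. By comparison, a minimizer of curvature $L$ is linearly stable for Adam up to $hL/\sqrt\varepsilon=2a=38$.

## 3 Main Results: Sharp Limits of the ODE Approximation

**Assumption 3.1.** The loss is $C^3$, its partial derivatives of orders two and three are bounded by $M$, and $\|g(\theta^{(0)})\|\le M$.

**Assumption 3.2.** For some $0<\mu<L$, we have $\mu I\preceq H\preceq LI$ everywhere.

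No constant below depends on $h$ or $\varepsilon$.

**Theorem 3.3 (sharp threshold).** *Fix $T>0$ and $0<\mu<L$.*

*(a) Let $\gamma<\gamma_*$, and suppose Assumptions 3.1 and 3.2 hold. There is $C=C(\beta,\rho,\gamma,p,\mu,L,M,T)$ such that*
$$\mathrm{err}\le Ch^2\varepsilon^{-2/3}\qquad\text{whenever }hL\le\gamma\sqrt\varepsilon.$$
*In particular, $\mathrm{err}=O(h^{2/3})$ uniformly over this range.*

*(b) Let $\gamma>\gamma_*$. In some dimension there are a quadratic loss satisfying Assumption 3.2 and a nonempty open set of initial points such that, for each of these points and some $c>0$,*
$$\mathrm{err}\ge c\qquad\text{whenever }hL\ge\gamma\sqrt\varepsilon\text{ and }h\ell\le c.$$

Part (b) follows from a statement about arbitrary losses. Suppose no component of $g(\theta^{(0)})$ vanishes, and let $\xi=\operatorname{sign}g(\theta^{(0)})$. Sign descent initially follows the line $\theta^{(0)}-t\xi$. Let $t_*$ be the first time at which a gradient component vanishes on this line, and let $\theta^*=\theta^{(0)}-t_*\xi$. We call this event a *simple crossing* if only one component vanishes, say the first, and
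$$f:=\xi_1\sum_{i>1}H_{1i}(\theta^*)\xi_i>|\lambda|>0,\qquad\text{where }\lambda:=H_{11}(\theta^*).$$
The inequality $f>|\lambda|$ says that sign descent passes through the surface $g_1=0$ transversally from both sides.

**Theorem 3.4 (blocked sign changes).** *Suppose Assumption 3.1 holds and a simple crossing occurs at $t_*<T$. Fix $\gamma>\gamma_*$ if $\lambda>0$, and $\gamma>2/a$ if $\lambda<0$. There is $c>0$ such that $\mathrm{err}\ge c$ whenever $h|\lambda|\ge\gamma\sqrt\varepsilon$ and $h\ell\le c$.*

Without convexity, the approximation can fail at far smaller steps, and adding higher-order terms does not help.

**Theorem 3.5 (nonconvex losses).** *Let $T=9$. There are $c,M>0$ and a rectangle $\mathcal Q\subset\mathbb R^2$, depending only on $\beta$ and $\rho$, with the following property. For every sufficiently small $\varepsilon$ and every $h$ with*
$$\exp(-c/\sqrt\varepsilon)\le h\le c\sqrt\varepsilon,$$
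*there is a smooth loss whose partial derivatives of orders one to four are bounded by $M$, such that:*

*(a) $\mathrm{err}\ge c$ for at least three quarters of the initial points in $\mathcal Q$, by area;*

*(b) for the flow $\Phi_t$ of any autonomous ODE on $\mathbb R^2$, which may depend arbitrarily on $E$, $h$ and $\varepsilon$, some $\theta^{(0)}\in\mathcal Q$ satisfies $\sup_{t\le T}\|\Phi_t(\theta^{(0)})-\theta(t)\|\ge c$.*

**Corollary 3.6 (optimal constants).** *Let $C(\varepsilon)$ be the supremum of $\mathrm{err}/h^2$ over step sizes, losses and initial points, with $p$, $M$ and $T$ fixed and sufficiently large. As $\varepsilon\to0$:*

*(a) under Assumptions 3.1 and 3.2, with $\beta<\rho$, we have $C(\varepsilon)=\Theta(1/\varepsilon)$;*

*(b) for losses whose partial derivatives of orders one to four are bounded by $M$, as in Cattaneo et al. (2024), we have $\log C(\varepsilon)=\Theta(1/\sqrt\varepsilon)$.*

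**Remark 3.7.** Suppose Assumptions 3.1 and 3.2 hold and $h/\sqrt\varepsilon$ stays in any compact subset of $(0,\infty)$. Appendix F also shows that the uncorrected flow $\dot\theta=-\varphi(g)$ is within $O(h^{2/3})$ of Adam. Above the threshold, adding the correction can therefore turn a vanishing error into an error of order one.

*Proof sketch of Theorem 3.3(a).* The full proofs are in the appendix. Grönwall's inequality would lose a factor $\exp(C/\sqrt\varepsilon)$, so we replace it by a comparison lemma that uses only the signs of gradient differences. We then show that Adam and the ODE satisfy the same integral identity, in which the correction appears as a boundary term. The remainder for the ODE is large only when a gradient component is near zero and is being pushed across it. Below the threshold, positive definiteness of $H^{-1}+hD_n$ limits the total contribution of such episodes to $O(\varepsilon^{1/3})$.

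## 4 Illustration: Quadratic Losses

Take $E=\frac12(\theta_1+2\theta_2)^2+\frac12\theta_2^2$ and $\theta^{(0)}=(-1,2)$. Along the initial line, $g=(3-3t,\,8-7t)$. There is a simple crossing at $t_*=1$, with $\lambda=1$ and $f=2$. For the default momenta and $T>1$, Theorem 3.4 shows that the error does not vanish as $\varepsilon\to0$ with $h=0.003\sqrt\varepsilon$.

To reach the exact constant, we spread the coupling over many coordinates.

*Proof of Theorem 3.3(b).* Let $p=k+1$ and $\lambda=L/(1+2/\sqrt k)$, and put
$$E(\theta)=\frac\lambda2\|\theta\|^2+\frac{2\lambda}k\,\theta_1\sum_{i>1}\theta_i.$$
The eigenvalues of $H$ are $\lambda$ and $\lambda(1\pm2/\sqrt k)$. For large $k$, Assumption 3.2 holds and $\gamma\lambda/L>\gamma_*$.

Consider initial points with $0<g_1<3\lambda T$ and $g_i>g_1$ for all $i>1$. Along the initial line, $g_1$ decreases at rate $3\lambda$, and every other component decreases at the smaller rate $\lambda(1+2/k)$. Hence there is a simple crossing before time $T$, with $f=2\lambda$. Apply Theorem 3.4 with $\gamma\lambda/L$ in place of $\gamma$. ∎

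The condition number of these examples can be arbitrarily close to one.

## 5 Limitations and Future Directions

Our results concern full batches, fixed momenta $\beta\le\rho$, and $\varepsilon$ inside the square root. Mini-batch noise can keep the denominator away from zero and may enlarge the range of validity. The lower bounds are consistent with the theorem of Cattaneo et al. (2024), which fixes $\varepsilon$ first. They restrict the use of the ODE as an explanation of training, but they do not address the empirical findings on generalization.

The constant in Theorem 3.3(a) depends on the dimension. We do not claim that the exponent $2/3$ is optimal, and we do not treat the critical case $hL=\gamma_*\sqrt\varepsilon$. The loss in Theorem 3.5 depends on $h$ and $\varepsilon$, unlike those in Theorems 3.3 and 3.4. Convex losses with a manifold of minimizers lie between the two rows of Table 1, and their optimal constant remains open.

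## References

Barrett, D. and Dherin, B. Implicit gradient regularization. *ICLR*, 2021.

Cattaneo, M. D., Klusowski, J. M. and Shigida, B. On the implicit bias of Adam. *ICML*, 2024. arXiv:2309.00079.

Cattaneo, M. D. and Shigida, B. How memory in optimization algorithms implicitly modifies the loss. *NeurIPS*, 2025. arXiv:2502.02132.

Cohen, J. et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.

Cohen, J. et al. Understanding optimization in deep learning with central flows. *ICLR*, 2025.

Dupuis, P. and Ishii, H. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics*, 35, 1991.

Feng, Y., Ou, W. and Wang, X. Understanding dynamics of Adam in zero-sum games: an ODE approach. *ICML*, 2026. arXiv:2605.19392.

Fernández-Hernández, A. et al. Why $\beta_1=\beta_2$ is dynamically special in Adam. arXiv:2601.21739, 2026.

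Fiedler, B. and Scheurle, J. Discretization of homoclinic orbits, rapid forcing and "invisible" chaos. *Memoirs of the AMS*, 119, 1996.

Ghosh, A., Lyu, H., Zhang, X. and Wang, R. Implicit regularization in heavy-ball momentum accelerated stochastic gradient descent. *ICLR*, 2023.

Hairer, E., Lubich, C. and Wanner, G. *Geometric Numerical Integration*. Springer, 2006.

Kingma, D. and Ba, J. Adam: a method for stochastic optimization. *ICLR*, 2015.

Leplat, V., Mayorga, S., Hildebrand, R. and Gasnikov, A. Norm-constrained flows and sign-based optimization: theory and algorithms. arXiv:2508.18510, 2025.

Ma, C., Wu, L. and E, W. A qualitative study of the dynamic behavior for adaptive gradient algorithms. *MSML*, 2022. arXiv:2009.06125.

Meshulam, R. On products of contractions. *Discrete Mathematics*, 154, 1996.

Regis, E. and Chewi, S. A rod flow model for Adam at the edge of stability. arXiv:2605.06821, 2026.

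Sharifnassab, A., Tsitsiklis, J. N. and Golestani, S. J. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. *IEEE Transactions on Automatic Control*, 2020. arXiv:1807.08139.

Smith, S., Dherin, B., Barrett, D. and De, S. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

Xie, S. and Li, Z. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. *ICML*, 2024. arXiv:2404.04454.

## A Overview

Appendix B collects estimates for one coordinate, and Appendix C uses them to prove Theorem 3.4. Appendices D and E supply the two remaining ingredients of the upper bounds, which are proved in Appendix F. Appendix G proves Theorem 3.5.

Assumption 3.1 is in force throughout. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $h$ or $\varepsilon$. When both curves are present, $g(t)$ and $\tilde g(t)$ denote the gradients at $\theta(t)$ and $\tilde\theta(t)$. The right-hand side of (1) is locally Lipschitz and bounded by $C(1+\eta)$, so its solution is unique and global.

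## B Estimates for One Coordinate

Let $F(x)=\int_0^xd(y)\,dy$.

**Lemma B.1.**

*(i) We have $|d_n|\le C/R$, $|d_n-d|\le C(n+1)\rho^n/R$ and $\sigma d_n\ge-1/\gamma_*$. If $\beta<\rho$, then $\sigma d(x_*)=-1/\gamma_*$ at a fixed positive multiple $x_*$ of $\sigma$.*

*(ii) For all $x,y$, we have $|\varphi(x)-\varphi(y)|\ge\frac18q(x)^2\min\{|x-y|/R(x),\,1\}$.*

*(iii) We have $|F(x)-F(y)|\le C\sqrt{|x-y|/\sigma}$, and $|F|\le C\ell$ on bounded sets.*

*Proof.* (i) The first two bounds follow from the definitions. Next,
$$\sigma d=\tfrac12q\bigl(bq^2-(b-a)\bigr).$$
This is nonnegative if $a=b$. Otherwise it attains its minimum $-1/\gamma_*$ at $q^2=(b-a)/(3b)$. The quantity
$$\frac{a_n}a=1-\frac{2(n+1)}{(1+\beta^{-1})\sum_{k=0}^n\beta^{-k}}$$
lies in $(0,1)$ and decreases with $\beta$. Hence $b_n/b\le a_n/a$, which gives $d_n\ge(a_n/a)d\ge\min\{d,0\}$.

(ii) We have $\varphi'=\varepsilon/R^3$, and $R\le2R(x)$ within distance $R(x)$ of $x$.

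(iii) Both bounds follow from $|d|\le C/R$. For the first, use the Cauchy–Schwarz inequality and $\int_{\mathbb R}R^{-2}=\pi/\sigma$. ∎

In the next two lemmas we fix a coordinate $j$. We write $g_n=g_j(\theta^{(n)})$, $R_n=R(g_n)$ and $\varphi_n=\varphi(g_n)$, and we let $u_n$ denote the $j$th component of the update.

**Lemma B.2.** *On the horizon $T$, the following hold.*

*(i) $|u_n|\le U:=(1-\rho)^{-1/2}$.*

*(ii) $u_n=\varphi_n+O(h/R_n)$, and*
$$u_n=\varphi_n+\frac{\langle g\rangle_{\beta,n}-g_n}{R_n}-\varphi_n^2\,\frac{\langle g\rangle_{\rho,n}-g_n}{R_n}+O\Bigl(\frac{h^2}{R_n^2}\Bigr).$$

*(iii) $|\theta_j(t)-\theta_j(s)|\le t-s+Ch\ell$ for $s\le t$.*

*Proof.* (i) The weight of $x_{n-k}$ in $\langle x\rangle_{\alpha,n}$ lies between $(1-\alpha)\alpha^k$ and $\alpha^k$. Therefore
$$\langle g\rangle_{\beta,n}^2\le\langle g^2\rangle_{\beta,n}\le\langle g^2\rangle_{\rho,n}/(1-\rho).$$
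It follows that $|g_n|\le C$ and $|g_{n+1}-g_n|\le Ch$.

(ii) Both averages of $g$ equal $g_n+O(h)$, and
$$\langle g^2\rangle_{\rho,n}+\varepsilon=R_n^2+2g_n\bigl(\langle g\rangle_{\rho,n}-g_n\bigr)+O(h^2).$$
If $h/R_n$ is below a small constant, expand the inverse square root. Otherwise both claims follow from (i).

(iii) We follow Xie & Li (2024). Put
$$S_n=(1-\rho)\sum_{k=0}^n\rho^kR_{n-k}^2,\qquad S_n'=(1-\beta)\sum_{k=0}^n\beta^kR_{n-k}^2,$$
with $S_n=0$ for $n<0$. Since $1-\rho^{n+1}\le1-\beta^{n+1}$, we have $u_n^2\le S_n'/S_n$. Substituting $(1-\rho)R_k^2=S_k-\rho S_{k-1}$ gives
$$S_n'=S_n+\sum_{k\ge1}c_k(S_n-S_{n-k}),\qquad c_k=\frac{(1-\beta)(\rho-\beta)}{1-\rho}\beta^{k-1}\ge0.$$
Using $1-x\le\log(1/x)$, we obtain
$$2(|u_n|-1)\le u_n^2-1\le\sum_{k=1}^nc_k\log\frac{S_n}{S_{n-k}}+\sum_{k>n}c_k.$$
Sum over any range of consecutive $n$. For each $k$, the logarithms telescope to at most $2k\max_{n\ge0}|\log S_n|\le Ck\ell$. Since $\sum kc_k<\infty$, the total is at most $C\ell$. The two partial steps at the ends of $[s,t]$ contribute $O(h)$. ∎

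For a curve $x(t)$, define the residual
$$\operatorname{Res}_j(x;s,t)=x_j(t)-x_j(s)+\int_s^t\varphi(g_j(x))\,dt'-h\Bigl[F(g_j(x))\Bigr]_s^t.$$
Along the solution of (1), put
$$\mathcal J(t)=\sum_iq(\tilde g_i)^2w_i^2.$$
This quantity is bounded by a constant.

**Lemma B.3.** *If $\eta$ is bounded by a constant, then for $0\le s\le t\le T$,*
$$|\operatorname{Res}_j(\theta;s,t)|\le Ch\eta+C\eta^2\int_s^tq(g_j)^2,\tag{3}$$
$$|\operatorname{Res}_j(\tilde\theta;s,t)|\le Ch\eta+C\eta^2\int_s^tq(\tilde g_j)\sqrt{\mathcal J}.\tag{4}$$

*Proof.* Since $R$ is 1-Lipschitz and $R\ge\sigma\ge ch$, we have
$$R_n\le C(1+k)R(x)\qquad\text{whenever }|x-g_n|\le Ckh.\tag{5}$$
Let $F_\beta$ and $F_\rho$ be antiderivatives of $1/R$ and $\varphi^2/R$. Their second derivatives are $O(R^{-2})$. By Taylor's formula, (5) and the geometric decay of the weights, Lemma B.2(ii) becomes
$$u_n=\varphi_n-\bigl(F_\beta(g_n)-\langle F_\beta(g)\rangle_{\beta,n}\bigr)+\bigl(F_\rho(g_n)-\langle F_\rho(g)\rangle_{\rho,n}\bigr)+O(h^2/R_n^2).$$

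The sequences $F_\beta(g_n)$ and $F_\rho(g_n)$ have increments $O(\eta)$. For any sequence $x_n$ with such increments,
$$x_n-\langle x\rangle_{\alpha,n}=\sum_{k=1}^n\frac{\alpha^k-\alpha^{n+1}}{1-\alpha^{n+1}}(x_{n-k+1}-x_{n-k}).$$
The coefficients are $\alpha^k+O(\alpha^n)$. Summing over $n$ and exchanging the sums gives
$$\sum_{n<N}\bigl(x_n-\langle x\rangle_{\alpha,n}\bigr)=\frac\alpha{1-\alpha}(x_N-x_0)+O(\eta).$$

Within step $n$, the second time derivative of $\varphi(g_j(t))$ is $O(R_n^{-2})$. The trapezoidal rule therefore gives
$$h\varphi_n=\int_{nh}^{(n+1)h}\varphi(g_j)\,dt-\frac h2(\varphi_{n+1}-\varphi_n)+O(h^3/R_n^2).$$
The function $\frac12\varphi+\frac\beta{1-\beta}F_\beta-\frac\rho{1-\rho}F_\rho$ has derivative $d$, so it equals $F$ up to a constant. Summing over steps proves (3) when $s$ and $t$ are multiples of $h$. A partial step adds $O(h\eta)$, by the first claim of Lemma B.2(ii).

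For (4), use $\dot{\tilde g}=-w-hHD_nw$ to obtain
$$\dot{\tilde\theta}_j+\varphi(\tilde g_j)-hd(\tilde g_j)\dot{\tilde g}_j=h(d-d_n)(\tilde g_j)\,w_j+h^2d(\tilde g_j)(HD_nw)_j.$$
By Lemma B.1(i), the first term on the right integrates to $O(h\eta)$. The second is at most $C\eta^2q(\tilde g_j)\sqrt{\mathcal J}$ in absolute value. ∎

## C Proof of Theorem 3.4

By reflecting $\theta_1$, we may assume $\xi_1=1$. The hypothesis gives $\sigma=O(h)$. If $\lambda>0$, let $x_*$ be as in Lemma B.1(i). If $\lambda<0$, let $x_*=0$, so that $\sigma d(x_*)=a/2$.

Choose a ball $\mathcal O$ centered at $\theta^*$ so small that, on $\mathcal O$ and for all large $n$,
$$\xi_ig_i\ge c\ \ (i>1),\qquad |H_{11}-\lambda|\le|\lambda|/2,\qquad\sum_{i>1}H_{1i}\xi_i-|H_{11}|\ge c,$$
$$1+hH_{11}d_n(x_*)\le-c.$$
The last inequality can be arranged because the inequality for $\gamma$ is strict. For small $h$, the first and third conditions give $w_1\ge c/2$ on $\mathcal O$.

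We now fix a small $\tau>0$, and afterwards take $h\ell$ small in terms of $\tau$. Put $t_1=t_*-\tau^2$. In a tube around the initial line up to time $t_1$, all gradient components are bounded away from zero. Both curves have velocity $-\xi+O_\tau(h)$ there, by (1) and Lemma B.2(ii). At time $t_1$, both are therefore at $\theta^*+\tau^2\xi+O_\tau(h)$. In particular, $x_*<\tilde g_1(t_1)\le C\tau^2$.

**The ODE does not cross.** While $\tilde\theta\in\mathcal O$, we have $\dot{\tilde\theta}_i=-\xi_i+O(h)$ for $i>1$, and
$$\dot{\tilde g}_1=-w_1\bigl(1+hH_{11}d_n(\tilde g_1)\bigr)+O(h).$$
This derivative is positive when $\tilde g_1=x_*$. It is negative when $\tilde g_1\ge Kh$, for a large constant $K$. Hence $x_*<\tilde g_1\le C\tau^2$ for $t\ge t_1$, as long as the solution stays in $\mathcal O$.

Since $|H_{11}-\lambda|\le|\lambda|/2$ on $\mathcal O$, for $t\le t_*+\tau$ we have
$$|\tilde\theta_1-\theta_1^*|\le C\Bigl(|\tilde g_1|+\max_{i>1}|\tilde\theta_i-\theta_i^*|\Bigr)\le C\tau.$$
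For small $\tau$, the solution thus remains in $\mathcal O$, and $\tilde g_1>0$ on $[t_1,t_*+\tau]$.

**Adam crosses.** By Lemma B.2(i), Adam also stays within $C\tau$ of $\theta^*$ on this interval. Let $t$ be the last multiple of $h$ not exceeding $t_*+\tau$. Parts (ii) and (iii) of the same lemma give
$$\theta_i(t)-\theta_i^*=-\tau\xi_i+O_\tau(h)\ \ (i>1),\qquad|\theta_1(t)-\theta_1^*|\le\tau+2\tau^2+O_\tau(h\ell).$$
Taylor expansion at $\theta^*$ yields
$$g_1(t)\le-(f-|\lambda|)\tau+C\tau^2+O_\tau(h\ell)\le-(f-|\lambda|)\tau/2.$$
The two gradients differ by a fixed amount at time $t$. Since the gradient is Lipschitz, so do the two positions. ∎

**Remark C.1 (the memoryless iteration).** The iteration of Cattaneo & Shigida (2025), without weight decay, is the Euler scheme for (1) with $a_n,b_n$ replaced by $a_n-1,b_n-1$. Suppose $\lambda>0$ and $2\lambda(b-a)>f+\lambda$. Then its error is also of order one whenever $\sigma/h$ and $h\ell$ are sufficiently small.

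To see this, put $\omega=f+\lambda$, $\Lambda=\lambda(b-a)/2$ and $y_*=\sqrt{\omega\Lambda}-\omega/2>0$. Let $hy_n$ be the first gradient component along the iteration. Inside $\mathcal O$, and while $y_n\ge y_*$, the steps are $O(h)$ and
$$y_{n+1}=y_n-\omega+\omega\Lambda/y_n+r_n.$$
Here $r_n$ is uniformly small when $\mathcal O$, $\sigma/h$ and $h$ are small. The AM–GM inequality gives $y_{n+1}\ge2y_*-|r_n|\ge y_*$, and $y_n$ decreases whenever it exceeds $2\Lambda$. The rest of the proof is unchanged.

## D A Comparison Lemma

**Lemma D.1.** *Let $B(t)$ be a symmetric matrix, Lipschitz in $t\in[0,T]$, with $\mu I\preceq B\preceq LI$ and $\|\dot B\|\le K$. Let $\delta(t)$ be a Lipschitz curve with $\delta(0)=0$, and let $r>0$. Suppose that for every $j$, both signs and every interval $[s,t]$,*
$$\pm(B\delta)_j\ge r\text{ on }[s,t]\quad\Longrightarrow\quad\pm(\delta_j(t)-\delta_j(s))\le r.\tag{6}$$
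*Then $\max_t\|\delta(t)\|\le Cr$, where $C$ depends only on $p,\mu,L,K,T$.*

*Proof.* We first turn (6) into a pointwise condition. Let $y=B\delta$. On each component of $\{\pm y_j>r\}$, with left endpoint $s$, define
$$z_j(t)=\pm\min\Bigl\{\pm y_j(t)-r,\ \max_{s\le t'\le t}\pm\bigl(\delta_j(t)-\delta_j(t')\bigr)\Bigr\}.$$
Set $z_j=0$ elsewhere. Then $z_j$ is Lipschitz, and $|z_j|\le r$ by (6).

Let $x=\delta-z$. Where $\pm y_j>2r$, we have $\pm x_j(t)=\min_{s\le t'\le t}\pm\delta_j(t')$, which is nonincreasing. With $r'=(2+L\sqrt p)r$, it follows that almost everywhere
$$|(Bx)_j|>r'\quad\Longrightarrow\quad\dot x_j\,(Bx)_j\le0.\tag{7}$$

For $S\subseteq\{1,\dots,p\}$, let $Q_S$ be the minimum of $(x-v)^\top B(x-v)$ over vectors $v$ supported on $S$. Let $x^S=x-v$ at the minimizer. Then $(Bx^S)_j=0$ for $j\in S$, and
$$\dot Q_S=2\dot x^\top Bx^S+(x^S)^\top\dot Bx^S.$$
Define $c_0=0$ and $c_{k+1}=c_k+(\sqrt{Lc_k}+2r')^2/\mu$, and put
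$$V(t)=\max_S\,(Q_S+c_{|S|}).$$

Suppose the maximum is attained at $S$, with $|S|=k$. Comparison with the empty set gives
$$(x-x^S)^\top B(x-x^S)=Q_\emptyset-Q_S\le c_k,$$
so $\|Bx-Bx^S\|\le\sqrt{Lc_k}$. For $j\notin S$, comparison with $S\cup\{j\}$ gives
$$c_{k+1}-c_k\le Q_S-Q_{S\cup\{j\}}\le(Bx^S)_j^2/\mu,$$
so $|(Bx^S)_j|\ge\sqrt{Lc_k}+2r'$. Thus $(Bx)_j$ has the sign of $(Bx^S)_j$ and exceeds $r'$ in absolute value. By (7), $\dot x^\top Bx^S\le0$.

Almost everywhere, $\dot V$ equals the derivative of a maximizing term. Hence $\dot V\le(K/\mu)V$. Since $V(0)=c_p\le Cr^2$ and $\mu\|x\|^2\le V$, the claim follows. ∎

## E Bounding the Correction Below the Threshold

In this appendix, Assumption 3.2 holds and $hL\le\gamma\sigma$ with $\gamma<\gamma_*$. All quantities are evaluated along (1), and we drop the tildes and the index of $D_n$. The speed of the solution and $\|\dot H\|$ are bounded. By Lemma B.1(i), every principal submatrix satisfies
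$$H_{SS}^{-1}+hD_{SS}\succeq\kappa I,\qquad\kappa=(1-\gamma/\gamma_*)/L>0.\tag{8}$$
Put $\tau=\varepsilon^{1/3}$. We first show that $\mathcal J$ has a small average on every window of length $\tau$. We then show that only boundedly many windows contribute substantially.

**Lemma E.1.** *As $\varepsilon\to0$, we have $\int_I\mathcal J=o(\tau)$, uniformly over intervals $I\subseteq[0,T]$ of length at most $\tau$.*

*Proof.* Fix $\alpha\in(0,1)$, and let $r_k=\alpha^{p-k}\tau$ for $0\le k\le p$. For $1\le k\le p$ and a nonempty set $S$ with complement $N$, put
$$\Omega=\{t\in I:\ |g_j|\le r_{k-1}\text{ for }j\in S,\ \ |g_j|>r_k\text{ for }j\in N\}.$$
Cover $I$ by $O(\tau/r_k)$ intervals of length $cr_k$. On any of them that meets $\Omega$, we have $\|g_S\|\le Cr_k$. Each $g_j$ with $j\in N$ has a constant sign $\xi_j$ there and satisfies $|g_j|\ge r_k/2$.

On such an interval, define
$$\psi=H_{SS}^{-1}H_{SN}\xi_N,\qquad W=\|g_S\|_{1,\varepsilon}+\psi^\top g_S.$$
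Both $\psi$ and $\dot\psi$ are bounded, and
$$\varphi(g_S)+\psi=H_{SS}^{-1}w_S+O(\sigma/r_k),$$
$$\dot g_S=-H_{SS}(H_{SS}^{-1}+hD_{SS})w_S+O(\sigma/r_k).$$
By (8),
$$\dot W\le-\kappa\|w_S\|^2+C(\sigma/r_k+r_k).$$
On the closure of $\Omega$, we have $|W|\le C(r_{k-1}+\sigma)$. Integrate between the infimum and the supremum of the part of $\Omega$ in each covering interval, and add the results:
$$\int_\Omega\|w_S\|^2\le C\frac\tau{r_k}\bigl(r_{k-1}+\sigma+r_k^2\bigr)=(C\alpha+o(1))\tau.$$

If $|g_j(t)|\le r_0$, the other $p-1$ values $|g_i(t)|$ miss one of the $p$ intervals $(r_{k-1},r_k]$. So $t$ belongs to one of the sets $\Omega$ with $j\in S$. If $|g_j(t)|>r_0$, then $q(g_j)^2\le\varepsilon/r_0^2=o(1)$. Therefore $\int_I\mathcal J\le(C\alpha+o(1))\tau$, and $\alpha$ was arbitrary. ∎

**Lemma E.2.** *We have $\int_0^T\mathcal J\le C\varepsilon^{1/3}$.*

*Proof.* Since $\mathcal J$ is bounded, we may assume that $\varepsilon$ is small.

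**Step 1: a bounded Lyapunov function.** Consider the gap between the perturbed one-norm and its Moreau envelope:
$$\mathcal L(t)=\max_v\Bigl\{\|g\|_{1,\varepsilon}-\|g-\tau v\|_{1,\varepsilon}-\frac\tau2v^\top H^{-1}v\Bigr\}.$$
The unique maximizer satisfies $v=H\varphi(g-\tau v)$. Hence $\|v\|\le C$ and $0\le\mathcal L\le C\tau$.

With $P=\operatorname{diag}\varphi'(g-\tau v)\succeq0$, differentiating this equation gives
$$(H^{-1}+\tau P)\dot v=P\dot g+O(1).$$
The matrix $(H^{-1}+\tau P)^{-1}\tau P=I-(H^{-1}+\tau P)^{-1}H^{-1}$ is bounded, so $\|\dot v\|\le C/\tau$.

Put
$$e=w-v,\qquad\mathcal M_j=\bigl(\varphi(g_j)-\varphi(g_j-\tau v_j)\bigr)v_j\ge0,$$
$$\mathcal G=\|e\|^2+\sum_j\mathcal M_j,\qquad\mathcal B=\sum_jq(g_j)^2v_j^2.$$
The envelope theorem gives $\dot{\mathcal L}=-e^\top(H^{-1}+hD)w+O(\tau)$. Since $e^\top H^{-1}v=\sum_j\mathcal M_j$, the main term can be written in two ways:
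$$\begin{aligned}e^\top(H^{-1}+hD)w&=e^\top(H^{-1}+hD)e+\textstyle\sum_j\mathcal M_j+he^\top Dv\\&=e^\top H^{-1}e+\textstyle\sum_j\mathcal M_j+he^\top Dw.\end{aligned}$$
We have $\|hDv\|^2\le C\mathcal B$ and $\|hDw\|^2\le C\mathcal J$. By (8) and Young's inequality,
$$\dot{\mathcal L}\le-c\,\mathcal G+C\min\{\mathcal B,\mathcal J\}+C\tau.\tag{9}$$

**Step 2: windows without a fast passage.** Let $\nu>0$ be a small constant. Call a time *fast* if $R(g_j)<\nu^3\tau$ and $|v_j|>\nu$ for some $j$. At any other time, each $j$ falls into one of two cases.

- If $R(g_j)\ge\nu^3\tau$, then $q(g_j)^2v_j^2\le C\varepsilon/(\nu^6\tau^2)=C\nu^{-6}\tau$.
- If $R(g_j)<\nu^3\tau$ and $|v_j|\le\nu$, then Lemma B.1(ii) gives $q(g_j)^2v_j^2\le8\nu\mathcal M_j$.

So $\mathcal B\le8\nu\mathcal G+C\nu^{-6}\tau$ at these times. Fix $\nu$ small enough for (9) to absorb the first term, and small enough for Step 3. Since $\mathcal J\le2\|e\|^2+2\mathcal B$, at every time that is not fast we get
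$$\dot{\mathcal L}\le-c\,\mathcal G+C\tau,\qquad\mathcal J\le C(\mathcal G+\tau).$$

Partition $[0,T]$ into windows of length $\tau$, the last possibly shorter. Let $m$ be the number of windows that contain a fast time. On those windows, use (9) with $\mathcal J$ and apply Lemma E.1. Integrating over $[0,T]$ gives
$$\int_0^T(\mathcal G+\mathcal J)\le C\tau+m\cdot o(\tau).\tag{10}$$

**Step 3: each fast passage has a fixed cost.** Let $t\ge\tau$ be fast, say with $v_j(t)>\nu$; the other sign is symmetric. For a small constant $c_1$ independent of $\nu$, on $I=[t-c_1\nu\tau,t]$ we have $v_j\ge\nu/2$ and $|g_j|\le\nu\tau/4$. Hence $g_j-\tau v_j\le-\nu\tau/4$ on $I$. Because $\sigma=o(\tau)$, it follows that $\mathcal M_j\ge\nu/4$ at every point of $I$ where $g_j\ge0$.

If $g_j\ge0$ on the whole first half of $I$, then $\int_I\mathcal G\ge c\tau$.

Otherwise, $g_j(t')<0$ for some $t'$ in the first half. Then $g_j(t)-g_j(t')>-\nu^3\tau$, whereas $\int_{t'}^tv_j\ge c_1\nu^2\tau/4$. Since $\dot g_j=-v_j-e_j+O(\sqrt{\mathcal J})$, for $\nu\le c_1/8$ we obtain
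$$\int_I\bigl(\|e\|+C\sqrt{\mathcal J}\bigr)\ge c_1\nu^2\tau/8.$$
By the Cauchy–Schwarz inequality, $\int_I(\mathcal G+\mathcal J)\ge c\tau$ in this case too.

Choose one fast time in each of the $m$ windows, omitting the initial window. Every point lies in at most two of the resulting intervals $I$. By (10),
$$c(m-1)\tau\le C\tau+m\cdot o(\tau).$$
Thus $m\le C$ for small $\varepsilon$, and (10) proves the lemma. ∎

## F Proofs of the Upper Bounds

*Proof of Theorem 3.3(a).* Let $\delta=\theta-\tilde\theta$ and $\Delta=\max_{t\le T}\|\delta(t)\|$. Put
$$B(t)=\int_0^1H\bigl(\tilde\theta(t)+\alpha\delta(t)\bigr)\,d\alpha,$$
so that $B\delta=g-\tilde g$. Both curves have bounded speed, so $\|\dot B\|\le C$. We will verify (6) and deduce $\Delta\le C\eta^2\varepsilon^{1/3}$, which is the claim.

By symmetry, it suffices to consider an interval $[s,t]$ on which $g_j-\tilde g_j\ge r$. Below, $\eta_0$ is a small constant and $K$ is a large one.

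**Case 1: $\eta\le\eta_0$.** Take $r=K(\eta^2\varepsilon^{1/3}+\sqrt{h\eta\Delta})$, and let $\bar q=\max\{q(g_j),q(\tilde g_j)\}$. Subtract the two residuals in Lemma B.3. Bound the boundary terms by Lemma B.1(iii), and use $2q\sqrt{\mathcal J}\le q^2+\mathcal J$ together with Lemma E.2. Since $h\eta=\eta^2\sigma\le\eta^2\varepsilon^{1/3}$, this gives
$$\delta_j(t)-\delta_j(s)\le\int_s^t\Bigl(C_1\eta^2\bar q^2-\varphi(g_j)+\varphi(\tilde g_j)\Bigr)+C\bigl(\eta^2\varepsilon^{1/3}+\sqrt{h\eta\Delta}\bigr).$$
The last term is at most $r/2$ for large $K$. By Lemma B.1(ii),
$$\varphi(g_j)-\varphi(\tilde g_j)\ge\tfrac18\bar q^2\min\{r\bar q/\sigma,\,1\}.$$
If $r\bar q\ge\sigma$, the integrand is nonpositive, provided $C_1\eta_0^2\le1/8$. If $r\bar q<\sigma$, the weighted AM–GM inequality gives, for large $K$,
$$\frac{r\bar q^3}{8\sigma}+\frac r{2T}\ge c\,r\bar q^2\varepsilon^{-1/3}\ge C_1\eta^2\bar q^2.$$
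So the integrand is always at most $r/(2T)$, and (6) holds. Lemma D.1 yields
$$\Delta\le C\bigl(\eta^2\varepsilon^{1/3}+\sqrt{h\eta\Delta}\bigr),$$
and hence $\Delta\le C\eta^2\varepsilon^{1/3}$.

**Case 2: $\eta_0<\eta\le\gamma/L$.** Take $r=K\varepsilon^{1/3}$, and note that $h\ell\le C\varepsilon^{1/3}$. Define $\xi(t')=1$ where $g_j(t')\ge r/2$, and $\xi(t')=-1$ elsewhere.

We first bound Adam's descent from below. On any subinterval $[s',t']$ where $g_j\ge r/4$, inequality (3) and Lemma B.1(iii) give
$$\theta_j(s')-\theta_j(t')\ge(1-C\varepsilon/r^2)(t'-s')-Ch\ell.$$
Apply this to the components of $\{g_j\ge r/4\}\cap[s,t]$ on which $g_j$ reaches $r/2$, and let $m$ be their number. On the at most $m+1$ remaining intervals we have $\xi=-1$, and we apply Lemma B.2(iii).

If $m\ge2$, then $g_j$ passes between $r/4$ and $r/2$ in each chosen component. Each of them therefore contains an interval of length at least $cr$ on which $\xi=-1$. Adding the estimates,
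$$\begin{aligned}\theta_j(s)-\theta_j(t)&\ge\int_s^t\xi-\frac{C\varepsilon}{r^2}-(2m+1)Ch\ell+2cmr\,\mathbf 1_{\{m\ge2\}}\\&\ge\int_s^t\xi-C\varepsilon^{1/3}\end{aligned}\tag{11}$$
for large $K$, with $C$ independent of $K$.

Next we bound the ODE's descent from above. By (4), Young's inequality and Lemma E.2,
$$\tilde\theta_j(s)-\tilde\theta_j(t)\le\int_s^t\Bigl(\varphi(\tilde g_j)+\tfrac12q(\tilde g_j)^2\Bigr)+C\varepsilon^{1/3}.\tag{12}$$
The integrand equals $1-\frac12(1-\varphi(\tilde g_j))^2\le1$. Where $\xi=-1$, we have $\tilde g_j\le-r/2$, so the integrand is at most $-1+6\varepsilon/r^2$. The right-hand side of (12) is thus at most $\int_s^t\xi+C\varepsilon^{1/3}$.

Together with (11), this gives $\delta_j(t)-\delta_j(s)\le C\varepsilon^{1/3}\le r$. Lemma D.1 yields $\Delta\le C\varepsilon^{1/3}\le C\eta^2\varepsilon^{1/3}$. ∎

Case 2 uses $\gamma<\gamma_*$ only to obtain (12). The uncorrected flow satisfies (12) trivially, which proves Remark 3.7.

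*Proof of Corollary 3.6.* If $\eta$ exceeds a fixed positive constant, the speed bounds give $\mathrm{err}\le C(1+\eta)\le Ch^2/\varepsilon$. For the upper bounds, we may therefore assume that $\eta$ is small.

(a) Theorem 3.3(a) gives $\mathrm{err}\le Ch^2/\varepsilon$. For the lower bound, apply Theorem 3.3(b) with $hL=2\gamma_*\sqrt\varepsilon$.

(b) The functions $\varphi$ and $F$ are $C/\sigma$-Lipschitz. Subtracting the residuals in Lemma B.3 with $s=0$ gives
$$\|\delta(t)\|\le C\eta\|\delta(t)\|+\frac C\sigma\int_0^t\|\delta\|+C\eta^2.$$
Absorb the first term and apply Grönwall's inequality to get $\mathrm{err}\le C(h^2/\varepsilon)\exp(C/\sigma)$. For the lower bound, apply Theorem 3.5(a) with $h=\exp(-c/\sigma)$. ∎

## G Proof of Theorem 3.5

The loss has three stages. The first erases the initial condition. The second is a narrow bump that Adam usually steps over. The third amplifies the effect of the bump.

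### G.1 The Loss

Write $\theta=(y,z)$. The constants $\tau\in(0,1/4)$, $z_*$ and $c$ below are small and depend only on $\beta$ and $\rho$. Choose smooth functions with values in $[0,1]$ as follows:

- $\chi_0$ has compact support and equals 1 on $[-10U-1,\,10U+1]$;
- $\chi_1=1$ on $(-\infty,2]$ and $\chi_1=0$ on $[2+\tau,\infty)$;
- $\chi_2$ is supported in $[-1/10,1/10]$ and equals 1 on $[-1/20,1/20]$;
- $\chi_3=0$ on $(-\infty,4]$ and $\chi_3=1$ on $[5,\infty)$.

Put $\bar z=(1-\beta)h^5/(100\sigma)$ and
$$E=-Ky+\chi_0(z)\Bigl[\tfrac12\chi_1(y)z^2-h^4\chi_2\Bigl(\frac{y-3}h\Bigr)z-\tfrac12\chi_3(y)(z-\bar z)^2\Bigr],$$
where $K$ is so large that $\partial_yE\le-1$ everywhere. The derivatives of orders one to four are bounded independently of $h$ and $\varepsilon$. Let $\mathcal Q=[0,1]\times[-z_*,z_*]$.

By Lemma B.2, Adam remains in the region where $\chi_0=1$. For both Adam and the ODE, $\dot y=1+O(\sigma)$.

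### G.2 Adam

**Contraction.** While $y_n\le2$, the $z$-component of the gradient is $z_n$. Suppose $z_0>0$. The negative case is symmetric, and the case $z_0=0$ is immediate.

Fix $\vartheta\in(\sqrt\rho,1)$. If $\vartheta z_i\le z_{i+1}\le z_i$ for all $i<n$, then $z_n\le\langle z\rangle_{\beta,n}\le Cz_n$ and $\langle z^2\rangle_{\rho,n}\le Cz_n^2$. Consequently,
$$c'h\varphi(z_n)\le z_n-z_{n+1}\le C\eta z_n,$$
where $c'$ and $C$ depend only on $\beta$ and $\rho$. For small $\eta$, the induction continues.

For small $z_*$, the iterate falls below $\sigma$ by time $1/2$, and then contracts by a factor at most $1-c'\eta/2$ per step. When $y$ passes 2, we therefore have $|z|\le\exp(-c_1/\sigma)$ for some $c_1=c_1(\beta,\rho)>0$.

The transition region $2<y<2+\tau$ takes at most $2\tau/h$ steps. In each of them, the maximum of $|z|$ since entering the region grows by a factor at most $1+C\eta$. The earlier history is controlled by $z_{i}\le z_{i+1}/\vartheta$, so this $C$ does not depend on $\tau$. After the transition, the remaining momentum decays geometrically and costs one more constant factor. Choosing first $\tau$ and then $c$ small, we obtain
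$$|z_n|\le\exp\bigl(-c_1/(2\sigma)\bigr)\le h^6$$
until Adam lands on the bump or passes $y=4$.

**The bump.** Before the bump, $\partial_yE=-K+O(h^{12})$. Hence $y_n=y_0+n\omega h+O(h^{12})$, where $\omega=\varphi(K)=1+O(\varepsilon)$. At most one iterate lands in the support of the bump. Define
$$\mathcal Y_-=\{y_0:\operatorname{dist}(3-y_0,\omega h\mathbb Z)\ge h/9\},\qquad\mathcal Y_+=\{y_0:\operatorname{dist}(3-y_0,\omega h\mathbb Z)\le h/30\}.$$
The measure of $\mathcal Y_-\cap[0,1]$ tends to $7/9$.

Consecutive stages are separated by a fixed amount of time. Gradients from earlier stages thus have total weight smaller than any power of $h$.

If $y_0\in\mathcal Y_-$, Adam misses the bump and reaches $y=4$ with $z\le\bar z/2$. If $y_0\in\mathcal Y_+$, it receives the gradient $-h^4$ once. The denominator at that step is at most $2\sigma$, so this gradient raises $z$ by at least $(1-\beta)h^5/(2\sigma)$. Its later contributions have the same sign. Adam then reaches $y=4$ with $z\ge2\bar z$.

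**Amplification.** For $y_0\in\mathcal Y_\pm$, let $\zeta_n=\pm(z_n-\bar z)$. On entering $y>4$, we have $\zeta_n\ge\bar z/2$. Every new gradient increases $\zeta_n$, and the old ones contribute $O(h^{10})$ per step. By induction, $0<\zeta_i\le2\zeta_n$ for $i\le n$ within this stage, and the denominator is at most $2R(\zeta_n)$. Once $y_n\ge5$,
$$\zeta_{n+1}-\zeta_n\ge\tfrac13(1-\beta)h\,\varphi(\zeta_n).$$
So $\zeta_n$ reaches $\sigma$ within a further time $C\sigma\log(1/h)$, which is at most 1 when $c$ is small. It then grows at rate at least $c_2=(1-\beta)/5$. We conclude that
$$\pm(z(t)-\bar z)\ge c_2\qquad\text{for }t\in[8,9]\text{ and }y_0\in\mathcal Y_\pm.\tag{13}$$

### G.3 The Modified Equation

In the first stage, (1) gives
$$\dot z=-(1+hd_n\chi_1)\,\varphi(\chi_1z)+O(|\chi_1'z|),$$
where $d_n$ is evaluated at $\chi_1z$ and $|hd_n|\le1/2$ for small $\eta$. While $y\le2$, $|z|$ decreases at rate at least $\varphi(|z|)/2$. In the transition region it grows by at most a constant factor. So $|z|\le h^6$ on reaching the bump, provided $z_*$ and $c$ are small.

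On the bump, $\sigma d_n=a/2+o(1)$, and therefore
$$\frac{dz}{dy}=\frac{h^4}\sigma\Bigl[\chi_2\Bigl(\frac{y-3}h\Bigr)-\frac a2\chi_2'\Bigl(\frac{y-3}h\Bigr)+o(1)\Bigr].$$
The term with $\chi_2'$ integrates to zero. The solution leaves the bump with $z\ge(1/10-o(1))h^5/\sigma>\bar z$.

Beyond the bump, the line $z=\bar z$ is invariant for (1), so $z>\bar z$ from then on. By (13), $\mathrm{err}\ge c_2$ for every initial point in $\mathcal Q$ with $y_0\in\mathcal Y_-$. This proves (a).

### G.4 Arbitrary Autonomous Equations

Suppose a flow $\Phi$ has error less than $c_3=\min\{z_*,c_2,1/10\}$ on $[0,9]$ for every initial point in $\mathcal Q$. Adam started at the origin is at $(s+O(\sigma),0)$ at each time $s\le1$. Hence $\Phi_s(0)\in\mathcal Q$ for $s\in[1/4,3/4]$, and its $y$-coordinate sweeps an interval of length at least $1/4$.

There are therefore times $s_\pm\in[1/4,3/4]$ at which this coordinate belongs to $\mathcal Y_\pm$. Since the equation is autonomous,
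$$\Phi_9(0)=\Phi_{9-s_\pm}\bigl(\Phi_{s_\pm}(0)\bigr).$$
Apply (13) to Adam started at each of the two points $\Phi_{s_\pm}(0)$. The $z$-coordinate of $\Phi_9(0)$ must then be both greater than $\bar z$ and less than $\bar z$. This contradiction proves (b). ∎
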